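\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\hM}{\hat{M}}
\newcommand{\bs}{\beta^{(\star)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The minimax length of confidence intervals for post-model-selection predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a confidence interval for the design-independent target of Bachoc, Leeb and P\"otscher must be after at most $m$ out of $p$ Gaussian regressors have been selected. Put $\Lambda=m\log(ep/m)$. For every fixed non-zero regressor vector there is a model selector after which each valid interval exceeds the naive one, in the worst case, by a factor of order $\sqrt{\Lambda}$. This holds however the interval is centered, and even if it is built for that selector alone. For a random regressor vector, of which the selector inspects $k$ linear functions, the minimax length has order $\sqrt{\min(k+1,\Lambda)\Lambda/n}$. For $k=0$ and sparse models we find the exact constant. All these orders are attained by closed-form intervals that are valid in finite samples, also when $p>n$.

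\medskip
{\footnotesize \textsc{AMS Mathematics Subject Classification 2020:} 62F25, 62J05, 62C20.}
\end{abstract}

\section{Introduction and overview}

The PoSI intervals of Berk et al.\ \cite{Berk} keep their coverage probability whichever procedure has selected the regression model. Bachoc, Leeb and P\"otscher \cite{BLP} carried this approach over to prediction at a new regressor vector $x_0$. They also introduced the design-independent target $x_0'[\hM]\bs_{\hM}$, the best out-of-sample predictor that is linear in the selected regressors. Their intervals cover this target asymptotically, under a condition on the selector $\hM$ and, in their main result, for a fixed number $p$ of regressors.

PoSI intervals can be longer than the `naive' interval by a factor of order $\sqrt p$. If only the selected components of $x_0$ are observed, this happens even for orthogonal designs (Proposition 2.9 in \cite{BLP}). It is natural to blame the construction, which guards against all selectors at once and keeps the interval centered at a biased estimate. Much subsequent work accordingly designs intervals for a given selector. In this paper we determine how much length is inherent in the problem.

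Our first result is that, for the design-independent target and in the worst case, the order of the PoSI correction is inherent. Suppose that models of size at most $m$ are admitted, and let $\Lambda=m\log(ep/m)$. For every $x_0\neq0$ we exhibit \emph{one} selector after which \emph{every} valid interval needs an inflation factor of order $\sqrt\Lambda$. For $m=p$ this is the order of the Scheff\'e constant. For sparse models, knowledge of the selector saves at most a factor of about two over a Bonferroni $t$-interval. If $p$ is proportional to $n$, the target of a known selector need not even be consistently estimable.

Our second result locates the source of this length. The design-independent target is meant for an $x_0$ drawn from the same population as the training data, cf.\ Remark 3.2 in \cite{BLP}. In that setting we count the number $k$ of linear functions of $x_0$ that the selector inspects. Relative to the residual standard deviation, the minimax length is then of the order
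\[
\sqrt{\min(k+1,\Lambda)\,\Lambda/n}\qquad\text{for every }k\ge0 .
\]
If the model is chosen first and $x_0[\hM]$ is measured afterwards, then $k=0$. For $m=p$ the optimal length is then of order $\sqrt{p/n}$, as for the classical interval in the full model, while a selector that sees all of $x_0$ can force the order $p/\sqrt n$. Thus not observing the inactive components, which lengthens the intervals in \cite{BLP}, allows much shorter ones once coverage is averaged over $x_0$.

We now discuss related work. Universally valid inference in general models is developed in \cite{BPS} and \cite{Kuch20}, and sample splitting for population targets in \cite{Rin}. Estimation bounds of order $\sqrt{\Lambda/n}$, uniform over submodels, are given in \cite{Kuch23}. Leeb \cite{Leeb09} combines a union bound with the Gaussian distribution theory of \cite{BF} to obtain prediction intervals for the new response, and our upper bounds start from the same ingredients. Coverage on average over the regressor is familiar from nonparametric regression \cite{Wahba,CLM}. The main contribution here lies in the lower bounds and in the dependence on $k$. The lower bounds in \cite{Berk,BLP,BBN} concern the PoSI constant, and so do not restrict recentered or selector-specific intervals such as those of \cite{LPE,Lee,AKM,ZF}. The length result in \cite{KL} concerns one particular construction. Closer in spirit is the question whether the test error of a known learning algorithm can be estimated, see \cite{Gas,Fel}. As in \cite{Gas}, the obstacle is the posterior spread of a data-dependent quantity. We generate this spread from the all-or-nothing transition of \cite{RXZ,NWZ}.

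Section \ref{s2} treats fixed $x_0$ and Section \ref{s3} random $x_0$. Section \ref{s4} discusses non-Gaussian data, and Section \ref{s5} concludes. All proofs are in the appendices.

\section{Confidence intervals at a fixed regressor vector\label{s2}}

\subsection{The framework}

Let $(x_i',y_i)'$, $i=1,\dots,n$, be independent $N(0,\Gamma)$ vectors, where $\Gamma$ is an unknown positive definite matrix of order $p+1$. Collecting them in $X$ and $Y$, we have $Y=X\beta+U$ with $U\sim N(0,\sigma^2I_n)$ independent of $X$. The covariance matrix of $x_i$ is denoted by $\Sigma$. We allow $p>n$. For $1\le m\le\min(p,n-1)$ let $\mathcal M$ consist of the non-empty sets $M\subseteq\{1,\dots,p\}$ with $|M|\le m$, and put
\[
\Lambda=m\log(ep/m).
\]
Then $|\mathcal M|\le e^\Lambda$ and $\max(m,\log p)\le\Lambda\le p$.

As in \cite{BLP}, $X[M]$ and $x[M]$ retain the columns and components indexed by $M$. Write $\Sigma_M$ for the covariance matrix of $x_1[M]$, and define
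\begin{align*}
\bs_M&=\Sigma_M^{-1}\E(x_1[M]y_1), & \sigma_M^2&=\E(y_1-x_1'[M]\bs_M)^2,\\
\hat\beta_M&=(X[M]'X[M])^{-1}X[M]'Y, & \hat\sigma_M^2&=\|Y-X[M]\hat\beta_M\|^2/(n-|M|).
\end{align*}
For $x_0\in\R^p$ we set $\theta_M=x_0'[M]\bs_M$ and $\hat\theta_M=x_0'[M]\hat\beta_M$, as well as
\[
\|s_M\|^2=x_0'[M](X[M]'X[M])^{-1}x_0[M],\qquad \nu_M^2=x_0'[M]\Sigma_M^{-1}x_0[M].
\]
A selector $\hM$ is a measurable function of $(X,Y,x_0)$ with values in $\mathcal M$. The \emph{design-independent target} is $\theta_{\hM}$. The \emph{design-dependent target} is $x_0'[\hM]\beta^{(n)}_{\hM}$, where $\beta_M^{(n)}=\E(\hat\beta_M\mid X)$.

A confidence interval $CI$ has endpoints that are measurable functions of $(X,Y,x_0)$, and $|CI|$ is its length. We call it \emph{valid for $\hM$} if
\begin{equation}\label{valid}
\inf_\Gamma P_\Gamma(\theta_{\hM}\in CI)\ge1-\alpha .
\end{equation}
Throughout, $0<\alpha<1/2$. In this section $x_0$ is fixed. Our results on constants refer to sequences $(n,p,m)$ of the following kind.

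\begin{cond}\label{sparse}
$m\to\infty$, $p/m\to\infty$, and $\Lambda/n\to0$.
\end{cond}

\subsection{The Bonferroni interval}

Let $\pi_j=\big[j(j+1)\binom pj\big]^{-1}$, and let $q_j$ be the $(1-\alpha\pi_j/2)$-quantile of the $t$-distribution with $n-j$ degrees of freedom. Our benchmark is the standard interval
\[
CI_B=\hat\theta_{\hM}\pm q_{|\hM|}\,\|s_{\hM}\|\,\hat\sigma_{\hM}.
\]

\begin{prop}\label{p:bonf}
For every $x_0$, the interval $CI_B$ is valid for every selector. It also covers the design-dependent target with probability at least $1-\alpha$.
\end{prop}

\subsection{The smallest attainable constant}

The interval $CI_B$ ignores both the selector and the dependence between the models. To see what can be gained by using them, define (with $0/0=0$)
\[
K^*(x_0)=\sup_{\hM}\ \inf_{CI\text{ valid for }\hM}\ \sup_\Gamma\ \E_\Gamma\frac{|CI|}{2\|s_{\hM}\|\hat\sigma_{\hM}} .
\]
For an interval of the PoSI form, the ratio is the constant multiplying the standard error. Note the order of the operations: the interval is chosen \emph{after} the selector, and its form is unrestricted.

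\begin{theo}\label{t:fixed}
(a) There are positive constants $c$ and $C$, depending only on $\alpha$, such that
\[
c\sqrt\Lambda\le K^*(x_0)\le C\sqrt\Lambda
\]
whenever $x_0\ne0$, $3\le m\le p$, $p\ge C$, and $n\ge C\Lambda$.

(b) Under Condition \ref{sparse}, and for any sequence of vectors $x_0\neq0$,
\[
\tfrac12-\alpha\le\liminf\frac{K^*(x_0)}{\sqrt{2\Lambda}}\le\limsup\frac{K^*(x_0)}{\sqrt{2\Lambda}}\le1 .
\]
The upper bounds are achieved by $CI_B$.
\end{theo}

If $x_0$ is a standard basis vector, the theorem concerns a single regression coefficient, and the selector in the proof always retains the corresponding regressor. Since coverage conditional on $\hM$ implies (\ref{valid}), the lower bounds apply to conditionally valid intervals as well.

The idea of the proof is as follows. Let a regressor be correlated with the residual of one out of exponentially many models, and suppose we do not know which. As the correlation grows, the posterior probability of the right model passes from nearly zero to nearly one. This happens only when the correlation amounts to order $\sqrt\Lambda$ standard errors. An unknown covariance matrix has room for order $p$ such regressors, and this is enough for one of them to be caught in the middle of its transition. The selector picks this regressor together with the model in doubt. The posterior distribution of the target then splits into two distant halves.

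\begin{rem}\label{r:prob}\normalfont
(i) The lower bounds do not come from rare events. The proof shows that, for some $\Gamma$, the interval is long with probability bounded away from zero. It also shows that $\hat\sigma_{\hM}$ and $\|s_{\hM}\|$ may be replaced by $\sigma_{\hM}$ and $\nu_{\hM}/\sqrt n$ in these bounds. Both statements apply to Theorem \ref{t:random}(a) below as well.

(ii) \emph{(No consistent estimator)} Let $m=p=\lfloor n/C\rfloor$. For a model chosen in advance, $\hat\theta_M-\theta_M$ is of order $n^{-1/2}$ in units of $\sqrt n\|s_M\|\hat\sigma_M$. For the selector in the proof, no estimator of $\theta_{\hM}$ is uniformly consistent in these units. Otherwise there would be a valid interval around it with constant $o(\sqrt n)=o(\sqrt\Lambda)$.
\end{rem}

\section{Confidence intervals at a random regressor vector\label{s3}}

We now let $x_0\sim N(0,\Sigma)$ be independent of $(X,Y)$. The probability in (\ref{valid}) then also refers to $x_0$, which is a weaker requirement than coverage at each $x_0$.

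\subsection{Selectors with a limited view of $x_0$}

We say that $\hM$ uses \emph{at most $k$ looks}, and write $\hM\in\mathcal S_k$, if it is a measurable function of $(X,Y,l_1'x_0,\dots,l_k'x_0)$. Here each $l_i\in\R^p$ is a measurable function of $(X,Y,l_1'x_0,\dots,l_{i-1}'x_0)$.

Measuring a component of $x_0$ is one look, and so is inspecting the prediction $\hat\theta_M$ of a candidate model. Measurements taken after the model has been chosen do not count, and the training data may be used in any way. Thus $\mathcal S_0$ contains AIC, BIC, the cross-validated LASSO and every other rule based on $(X,Y)$ alone, while $\mathcal S_p$ contains all selectors.

\subsection{The confidence intervals}

Fix $\gamma\in(0,\alpha)$. Let $W_1,W_2,W_3$ be independent chi-square variables with $j$, $n-j+1$ and $n-j$ degrees of freedom, and let $r_j^2$ be the $(1-\gamma\pi_j)$-quantile of $(n-j)W_1/(W_2W_3)$. Let $c_k^2$ be the $(1-\alpha+\gamma)$-quantile of $\chi^2_{k+1}$. With $r_j,c_k>0$, define
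\[
CI_k=\hat\theta_{\hM}\pm c_k\,r_{|\hM|}\,\hat\sigma_{\hM}.
\]
This interval requires only $x_0[\hM]$ and the fit of the selected model. In particular, it involves no search over $\mathcal M$ and no estimator of $\sigma^2$.

\begin{prop}\label{p:looks}
For every $\Gamma$ there is a set of training samples, of probability at least $1-\gamma$, on which
\[
P_\Gamma(\theta_{\hM}\in CI_k\mid X,Y)\ge1-\alpha+\gamma\qquad\text{for all }k\ge0\text{ and all }\hM\in\mathcal S_k .
\]
In particular, $CI_k$ is valid for every $\hM\in\mathcal S_k$. The same statements hold for the design-dependent target.
\end{prop}

\subsection{Behavior of the minimax length as a function of $k$}

Define
\[
\ell_k^*=\sup_{\hM\in\mathcal S_k}\ \inf_{CI\text{ valid for }\hM}\ \sup_\Gamma\ \E_\Gamma\big(|CI|/\hat\sigma_{\hM}\big).
\]
The competing intervals may be tailored to $\hM$ and may use all components of $x_0$.

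\begin{theo}\label{t:random}
(a) There are positive constants $c$ and $C$, depending only on $\alpha$, such that
\[
c\sqrt{\frac{\min(k+1,\Lambda)\Lambda}{n}}\le\ell_k^*\le C\sqrt{\frac{\min(k+1,\Lambda)\Lambda}{n}}
\]
whenever $k\ge0$, $3\le m\le p$, $p\ge C$, and $n\ge C\Lambda$. The upper bound is achieved by $CI_k$ with $\gamma=\alpha/2$ if $k+1\le\Lambda$, and by $CI_B$ otherwise.

(b) Under Condition \ref{sparse},
\[
\ell_0^*=(1+o(1))\,2\,\Phi^{-1}(1-\alpha/2)\sqrt{2\Lambda/n},
\]
where $\Phi$ is the standard normal c.d.f. This is achieved by $CI_0$ if $\gamma\to0$ slowly enough.
\end{theo}

For a large model of size $m$ chosen in advance, the usual interval has standardized length close to $2\Phi^{-1}(1-\alpha/2)\sqrt{m/n}$. By part (b), the exact price of selection from the training data is therefore the factor $\sqrt{2\log(p/m)}$. Neither knowing the selector nor observing the inactive components of $x_0$ reduces it. By part (a), the additional degree of freedom that $CI_k$ charges for each look is necessary in order of magnitude. The selector that proves this looks only at single components of $x_0$, specified in advance.

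\section{Non-Gaussian data\label{s4}}

Let $\mathcal P_\kappa$ be the set of distributions of $(x',y)'$ with a positive definite second moment matrix $\Gamma$ such that $\E((x',y)v)^4\le\kappa(v'\Gamma v)^2$ for all $v\in\R^{p+1}$. Neither a linear model nor homoskedasticity is assumed. The population quantities are defined as before, from uncentered moments. The next result is an application of the median-of-means method, in the form based on Vapnik--Chervonenkis theory used in \cite{Dep}.

\begin{prop}\label{p:mom}
There is a constant $C$, depending only on $\alpha$, with the following property. If $n\ge C\kappa\Lambda$, there are estimators $\tilde\beta_M$, $\tilde\sigma_M$, $\tilde\Sigma_M$ such that, for i.i.d.\ data from any member of $\mathcal P_\kappa$, with probability at least $1-\alpha/2$ and for all $M\in\mathcal M$,
\[
\|\Sigma_M^{1/2}(\tilde\beta_M-\bs_M)\|\le C\tilde\sigma_M\sqrt{\kappa\Lambda/n},\qquad
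\tfrac12\le\tilde\sigma_M^2/\sigma_M^2\le2,\qquad
\tfrac12\Sigma_M\preceq\tilde\Sigma_M\preceq2\Sigma_M .
\]
\end{prop}

Consider intervals centered at $x_0'[\hM]\tilde\beta_{\hM}$. By Chebyshev's inequality, the half-length $C\tilde\sigma_{\hM}\sqrt{2\kappa\Lambda/(\alpha n)}$ gives validity for every $\hM\in\mathcal S_0$ if $x_0$ is distributed like $x_1$. By the Cauchy--Schwarz inequality, the half-length $C\tilde\sigma_{\hM}\tilde\nu_{\hM}\sqrt{2\kappa\Lambda/n}$ gives validity at each fixed $x_0$ for every selector, where $\tilde\nu_M$ is computed from $\tilde\Sigma_M$. For fixed $\kappa\ge3$ the class $\mathcal P_\kappa$ contains the centered Gaussian laws. In the sense of Remark \ref{r:prob}(i), the orders $\sqrt{\Lambda/n}$ and $\sqrt\Lambda$ are therefore optimal over $\mathcal P_\kappa$ too.

\begin{rem}\label{r:one}\normalfont
The gradual dependence on $k$ does not carry over. In $\mathcal P_\kappa$ with $\kappa\ge33$, a single look can force length of order $\Lambda/\sqrt n$; see Appendix \ref{aC}.
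\end{rem}

\section{Conclusion\label{s5}}

For the design-independent target, universally valid intervals have the same worst-case order of length as the best intervals for a known selector. What does change this order is the selector's access to $x_0$. If the model is chosen before a random $x_0$ is seen, a closed-form interval that is only logarithmically longer than the naive one is valid, and for sparse models it is asymptotically minimax.

These are worst-case statements. Our least favorable selectors are constructed for the purpose, and shorter intervals may exist after particular procedures or for particular $\Sigma$. The lower bounds rely on $\Sigma$ being unknown and are not claimed for the design-dependent target. The exact constant in Theorem \ref{t:fixed}(b) remains open.

\appendix

\section{Appendix: Proofs for Section \ref{s2}\label{aA}}

We use two standard facts. If $W\sim\chi^2_f$ and $x>0$, then by Lemma 1 of \cite{LM}
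\begin{equation}\label{tail}
\Pr(\sqrt W\ge\sqrt f+\sqrt{2x})\le e^{-x},\qquad \Pr(W\le f-2\sqrt{fx})\le e^{-x}.
\end{equation}
For fixed $v\ne0$, by Theorem 3.2.12 of \cite{Muir},
\begin{equation}\label{wish}
v'\Sigma_M^{-1}v\big/v'(X[M]'X[M])^{-1}v\sim\chi^2_{n-|M|+1}.
\end{equation}
Below, $C_\eps$ is a sufficiently large constant depending only on $\eps$. Apply (\ref{tail}) with $x=\Lambda+\log(2/\eps)$, together with (\ref{wish}) and a union bound. This shows that, if $n\ge C_\eps\Lambda$, then with probability at least $1-\eps$
\begin{equation}\label{unif}
\hat\sigma_M\le(1+\eps)\sigma_M\quad\text{and}\quad\sqrt n\|s_M\|\le(1+\eps)\nu_M\qquad\text{for all }M\in\mathcal M .
\end{equation}

\textbf{Proof of Proposition \ref{p:bonf}:} Fix $M$ of size $j$, put $U_M=Y-X[M]\bs_M$, and let $P_M$ be the projection on the column space of $X[M]$. The matrix $(U_M,U)$ is independent of $X[M]$ and has i.i.d.\ Gaussian rows with variances $\sigma_M^2\ge\sigma^2$. Given $X[M]$, the vector $(I_n-P_M)U_M$ is therefore independent of $(P_MU_M,P_MU)$. Hence, given $X[M]$, each of
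\begin{equation}\label{two}
\hat\beta_M-\bs_M\qquad\text{and}\qquad(\sigma_M/\sigma)(\hat\beta_M-\beta_M^{(n)})
\end{equation}
is $N(0,\sigma_M^2(X[M]'X[M])^{-1})$ and independent of $(n-j)\hat\sigma_M^2/\sigma_M^2\sim\chi^2_{n-j}$. So for each of the two targets the interval for $M$ fails with probability at most $\alpha\pi_j$. Finally, $\sum_j\binom pj\pi_j\le1$. $\blacksquare$

\subsection*{A least favorable family}

The following construction serves for both fixed and random $x_0$. Fix $\eps\in(0,1/16]$. Divide $\{1,\dots,hb\}$ into $h$ groups of size $b$. A \emph{transversal} contains one element of each group, and the distance between two transversals is $|S\setminus S'|$. At most $2^hb^{d-1}$ transversals lie within distance $d-1$ of a given one. For $1\le d\le h$, a greedy choice thus gives a set of transversals with
\begin{equation}\label{gv}
\text{pairwise distances}\ge d\quad\text{and cardinality}\ge2^{-h}b^{h-d+1}.
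\end{equation}
Let $\mathcal T$ be a set of transversals, $H=\log|\mathcal T|$, and $N\in\mathbb N$. We assume
\begin{equation}\label{size}
H\ge C_\eps,\qquad N\ge C_\eps H,\qquad n\ge C_\eps H,
\end{equation}
and put
\[
a_-=(1-2\eps)\sqrt{2H/n},\qquad a_+=12\sqrt{H/n}\le\eps,\qquad a_u=a_-+(a_+-a_-)u/N\quad(1\le u\le N).
\]
Let $y$, $\eta_1,\dots,\eta_{hb}$, $\zeta_1,\dots,\zeta_N$ be independent standard normal variables. Let $t=(t_1,\dots)'$ be a non-singular centered Gaussian vector independent of them, and let $\lambda\ge0$; both are specified later. The response is $y$. For $\tau=(\tau_1,\dots,\tau_N)\in\mathcal T^N$, the $p=hb+\dim t+N$ regressors are the components of $t$ and
\[
w_j=y+\eta_j,\qquad z_u=a_ug_{\tau_u}+\lambda t_1+\zeta_u,\qquad\text{where}\quad g_S=\frac{y-\sum_{j\in S}\eta_j}{\sqrt{h+1}} .
\]
This defines a positive definite $\Gamma_\tau$. Since $g_S$ is uncorrelated with $w_j$ for $j\in S$, we have
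\begin{equation}\label{res}
\E(y\mid w[S])=\frac{\sum_{j\in S}w_j}{h+1}=y-\frac{g_S}{\sqrt{h+1}},\qquad \E(g_Sg_{S'})=\frac{1+|S\cap S'|}{1+h}.
\end{equation}

Let $\tau$ be uniform on $\mathcal T^N$, and write $\Pr$ for the joint law of $\tau$ and the data. The vector $G_S\in\R^n$ of training values of $g_S$ is observable, because $\eta_j=w_j-y$. So is the vector $O_u=a_uG_{\tau_u}+Z_u$ of training values of $z_u-\lambda t_1$, where $Z_u\sim N(0,I_n)$. The law of $(y,w,t)$ does not depend on $\tau$. Given $(X,Y)$, the $\tau_u$ are thus independent, with distributions
\[
\Pi_u(S)\propto\exp(-\|O_u-a_uG_S\|^2/2),\qquad S\in\mathcal T .
\]
Call $(u,S)$ a \emph{tie} if $|\Pi_u(S)-1/2|\le\eps$.

\begin{lem}\label{l:tie}
Suppose $\E(g_S-g_{S'})^2\ge1/2$ for all distinct $S,S'\in\mathcal T$. Under (\ref{size}), a tie exists with probability at least $1-2\eps$. If only $\E(g_S-g_{S'})^2\ge\delta$ holds, for some $\delta\in(0,1/2)$, the same is true with $a_+=12\sqrt{H/(2\delta n)}$ and with $C_\eps$ depending also on $\delta$.
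\end{lem}

\textbf{Proof:} We treat both statements at once, the first being the case $\delta=1/2$. By (\ref{tail}), outside an event of probability $e^{H-\eps^2n/2}+e^{2H-n/16}\le\eps$ we have, for all distinct $S,S'\in\mathcal T$,
\[
\|G_S\|\le(1+\eps)\sqrt n,\qquad \sqrt{\delta n/2}\le\|G_S-G_{S'}\|\le3\sqrt n .
\]
Condition on such vectors $G_S$. Let $T$ be uniform on $\mathcal T$, let $Z\sim N(0,I_n)$ be independent of $T$, and set $\Delta_S=G_S-G_T$ and
\[
f(a)=\log\sum_{S\ne T}\exp\big(aZ'\Delta_S-a^2\|\Delta_S\|^2/2\big).
\]
Given $aG_T+Z$, the posterior probability of the true value $T$ is $1/(1+e^{f(a)})$. The events that $(u,\tau_u)$ is a tie are therefore independent, with probabilities at least $\Pr(|f(a_u)|\le\eps)$.

We first show that $f(a_-)>0$ with high probability. Let $L_S$ be the density of $N(a_-G_S,I_n)$ with respect to $N(0,I_n)$, evaluated at $a_-G_T+Z$. At most two elements of $\mathcal T$ have posterior probability at least $1/2$. A change of measure to $N(0,I_n)$ hence gives
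\[
\Pr\big(f(a_-)\le0,\ L_T\le e^{(1-\eps)H}\big)\le2e^{-H}e^{(1-\eps)H}=2e^{-\eps H}.
\]
Given $T$, the variable $\log L_T$ is normal with variance $a_-^2\|G_T\|^2\le2(1-\eps)^2H$, and its mean is half its variance. By Chebyshev's inequality, $\Pr(L_T>e^{(1-\eps)H})\le2/(\eps^2H)$.

Next, with probability at least $1-2e^{-H}$ we have $|Z'\Delta_S|\le2\sqrt H\|\Delta_S\|$ for all $S$. Since $a_+\|\Delta_S\|\ge6\sqrt H$, every exponent in $f(a_+)$ is then at most $-6H$, so that $f(a_+)<0$. On the same event $|f'|\le6\sqrt{nH}+9na_+$ on $[0,a_+]$. Hence $f$ varies by at most $C'H/N$ over a distance $(a_+-a_-)/N$, where $C'$ depends only on $\delta$.

With probability at least $1/2$, then, $f$ has a zero in $(a_-,a_+)$ and satisfies this bound on its variation. In that case $|f(a_u)|\le\eps$ for at least $\lfloor\eps N/(C'H)\rfloor$ indices $u$. Thus $\sum_u\Pr(|f(a_u)|\le\eps)\ge\lfloor\eps N/(C'H)\rfloor/2$. By independence, the conditional probability of no tie is at most $\exp(-\lfloor\eps N/(C'H)\rfloor/2)\le\eps$. $\blacksquare$

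\medskip
From now on assume the conditions of Lemma \ref{l:tie}, with $C_\eps$ so large that $a_+\le\eps$. Let $(\hat u,\hat S)$ be the first tie in a fixed order, or the first pair if there is no tie. Let $\hat J$ be a set of components of $t$, chosen as a function of $x_0$. We require that each of its possible values $J$ satisfies
\[
V_J:=1+\lambda^2\Var(t_1\mid t[J])\le2 .
\]
Our selector $\hM$ picks the regressors $w[\hat S]$, $t[\hat J]$ and $z_{\hat u}$.

To compute the target, fix $(u,S,J)$ and $\tau$, and let $M$ be the corresponding model. Put $\varrho=\E(g_Sg_{\tau_u})\in(0,1]$ and $v=\Var(g_{\tau_u}\mid w[S])\le1$. Let $R$ and $\omega$ be the values at $x_0$ of the linear functions
\[
z_u-\lambda\E(t_1\mid t[J])\qquad\text{and}\qquad\E(g_{\tau_u}\mid w[S]).
\]
The population residual of $z_u$ on $(w[S],t[J])$ has variance $V_J+a_u^2v$. Its covariance with $y$ is $a_u\varrho/\sqrt{h+1}$, and its value at $x_0$ is $R-a_u\omega$. Denoting the value of $w_j$ at $x_0$ by $w_{0j}$, we obtain from (\ref{res})
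\begin{equation}\label{target}
\theta_M=\frac{\sum_{j\in S}w_{0j}}{h+1}+\frac{a_u\varrho}{\sqrt{h+1}}\cdot\frac{R-a_u\omega}{V_J+a_u^2v},\qquad\sigma_M\le\frac1{\sqrt{h+1}} .
\end{equation}
We now evaluate these quantities at $(\hat u,\hat S,\hat J)$. For a number $\bar\varrho\in(0,3/4]$ define
\[
F=\{a_+|\omega|\le\eps|R|/2\}\cap\{\tau_{\hat u}=\hat S\text{ or }\varrho\le\bar\varrho\},\qquad
D=\frac{a_-(1-\bar\varrho-2\eps)|R|}{V_{\hat J}\sqrt{h+1}} .
\]

\begin{lem}\label{l:two}
Let $x_0$ be fixed, or random as in Section \ref{s3}. If $CI$ is valid for $\hM$, then
\[
\Pr(|CI|\ge D)\ge1-2\alpha-7\eps-2\Pr(F^c).
\]
\end{lem}

\textbf{Proof:} Let $B=\mathbf 1(\tau_{\hat u}=\hat S)$. Let $\theta^\circ$ be the expression for the target in (\ref{target}) with $\varrho=v=1$ and $\omega=0$. Both $\theta^\circ$ and $D$ are functions of $(X,Y,x_0)$. If $B=1$, then $\theta_{\hM}=\theta^\circ$. If $B=0$ and $F$ occurs, then, writing $a=a_{\hat u}$ and $V=V_{\hat J}\in[1,2]$,
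\[
|\theta^\circ-\theta_{\hM}|\ge\frac a{\sqrt{h+1}}\Big(\frac{|R|}{V+a^2}-\frac{\bar\varrho|R|}V-a|\omega|\Big)\ge D,
\]
because $1/(V+a^2)\ge(1-\eps)/V$. Put $A=\{|CI|<D\}$ and $\psi=\mathbf 1(\theta^\circ\in CI)$. If $A\cap F$ occurs and $CI$ covers, then $\psi=B$. Hence
\begin{equation}\label{up}
\Pr(A,\ \psi\ne B)\le\alpha+\Pr(F^c).
\end{equation}

If $x_0$ is fixed, let $\Pr^*=\Pr$. If $x_0$ is random, let $\Pr^*$ be the law obtained by deleting the term $a_{\hat u}g_{\tau_{\hat u}}$ from the component $z_{\hat u}$ of $x_0$. Because of the independent summand $\zeta_{\hat u}$, the total variation distance between $\Pr$ and $\Pr^*$ is at most $a_+\E|g_{\tau_{\hat u}}|\le\eps$. Under $\Pr^*$, the vector $x_0$ is conditionally independent of $\tau_{\hat u}$ given $(X,Y)$. If a tie exists, each value of $B$ therefore has probability at least $1/2-\eps$ given $(X,Y,x_0)$. By Lemma \ref{l:tie},
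\[
{\Pr}^*(A,\ \psi\ne B)\ge(1/2-\eps)({\Pr}^*(A)-2\eps)\ge{\Pr}^*(A)/2-2\eps .
\]
It follows that $\Pr(A,\psi\ne B)\ge\Pr(A)/2-7\eps/2$. Now use (\ref{up}). $\blacksquare$

\medskip
Since $\Pr$ is a mixture over the $\Gamma_\tau$, a lower bound for a probability or an expectation under $\Pr$ holds for at least one $\Gamma_\tau$.

\medskip
\textbf{Proof of Theorem \ref{t:fixed}:} \emph{Upper bounds.} Let $x=\Lambda+2m+\log(3/\alpha)$, so that $3e^{-x}\le\alpha\pi_j$ for $j\le m$. The normal tail bound and (\ref{tail}) give
\[
q_j\le\sqrt{2x}\,\big(1-2\sqrt{x/(n-m)}\big)^{-1/2}.
\]
This is at most $C\sqrt\Lambda$ in (a), and at most $(1+o(1))\sqrt{2\Lambda}$ in (b).

\emph{A bound common to (a) and (b).} Let $t=t_1\sim N(0,1)$ occupy a position at which $x_0$ is non-zero, and let $\hat J=\{1\}$. Then $V_{\hat J}=1$ for every $\lambda$, and $|R|\to\infty$ as $\lambda\to\infty$. Moreover, $\nu_M^2$ is the sum of $(R-a_u\omega)^2/(1+a_u^2v)$ and the corresponding quantity $\nu^2$ for the regressors $(w[S],t_1)$. The latter does not depend on $\lambda$, and neither does $\omega$. As there are finitely many $(u,S,\tau)$, we can fix $\lambda$ so large that $a_+|\omega|\le\eps|R|/2$ and $\nu_{\hM}\le(1+\eps)|R|$ always hold. Lemma \ref{l:two}, (\ref{unif}) and (\ref{target}) yield
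\begin{equation}\label{key}
\Pr\left(\frac{|CI|}{2\|s_{\hM}\|\hat\sigma_{\hM}}\ge\frac{(1-2\eps)(1-\bar\varrho-2\eps)}{2(1+\eps)^3}\sqrt{2H}\right)\ge1-2\alpha-8\eps-2\Pr(F^c).
\end{equation}

\emph{Lower bound in (a).} Take $\eps=(1-2\alpha)/26$ and $h=\min(\lfloor(m-1)/2\rfloor,\lfloor p/128\rfloor)$. Let $b$ be the largest power of two with $hb\le p/8$. For $p\ge128$ we have $h\ge m/256$ and $b\ge\max(16,p/(16m))$. Hence $b^3\ge ep/m$ and
\begin{equation}\label{hb}
h\log b\ge\Lambda/768 .
\end{equation}
By (\ref{gv}) with $d=\lceil h/2\rceil$, there are at least $b^{h/4}\ge e^{\Lambda/3072}$ transversals with pairwise intersections of size at most $h/2$. Their correlations in (\ref{res}) are at most $\bar\varrho=3/4$, so that $\E(g_S-g_{S'})^2\ge1/2$. Let $\mathcal T$ consist of $\lfloor e^{c'\Lambda}\rfloor$ of them, where $c'=\min(1/3072,1/(2C_\eps))$. We have $N=p-hb-1\ge p/2$ and $\log p\le\Lambda\le p$. So (\ref{size}) and $H\ge c'\Lambda/2$ hold if $C$ is large enough. Finally, $|\hM|=h+2\le m$ and $\Pr(F^c)=0$, and (\ref{key}) gives the claim.

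\emph{Lower bound in (b).} Fix $\delta\in(0,1/4)$, and then $\eps$ so small that
\begin{equation}\label{gap}
(1-2\eps)\sqrt{1-\delta}>\sqrt{1-\delta/(1-\delta)} .
\end{equation}
Take $h=m-2$, $b=\lfloor p/(2h)\rfloor$ and $N=p-hb-1$. Under Condition \ref{sparse} we have $h\log b\sim\Lambda$, $h+\log p=o(\Lambda)$, and $\Lambda=o(\min(n,N))$. Let $\mathcal T$ be as in (\ref{gv}) with $d=\lceil\delta h\rceil$. Then $(1-\delta-o(1))\Lambda\le H\le(1+o(1))\Lambda$ and $\E(g_S-g_{S'})^2\ge2d/(h+1)\ge\delta$. So the second statement of Lemma \ref{l:tie} eventually applies. Put $\bar\varrho=2\delta$. We claim that $\Pr(F^c)\le2\eps+o(1)$.

Suppose a tie exists and $F$ fails. For large $h$ there is then a tie $(u,S)$ such that $S$ has distance $r=\rho h$ from $\tau_u$, with $\delta\le\rho\le1-\delta$. Since $\Pi_u(S)\ge\Pi_u(\tau_u)/2$, the vector $\Delta=G_S-G_{\tau_u}$ satisfies
\begin{equation}\label{bad}
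Z_u'\Delta\ge a_u\|\Delta\|^2/2-(\log2)/a_u .
\end{equation}
Write $\Delta=\Delta_1-\Delta_2$, where $\Delta_1$ and $\Delta_2$ contain the training values of $\sum\eta_j/\sqrt{h+1}$, summed over $\tau_u\setminus S$ and $S\setminus\tau_u$, respectively. Given $\tau$ and $Z_u$, each $Z_u'\Delta_i$ is centered normal with variance at most $\rho\|Z_u\|^2$.

There are at most $p2^h=e^{o(\Lambda)}$ choices of $(u,\Delta_1)$. An element of $\mathcal T$ that agrees with $\tau_u$ outside $r$ given groups is determined by its entries in $r-d+1$ of them. So for each $r$ there are at most $p2^hb^{r-d+1}=e^{(\rho-\delta+o(1))\Lambda}$ choices of $(u,S)$. By (\ref{tail}) and union bounds, with probability tending to one we have, uniformly in $(u,S)$,
\[
\|Z_u\|^2\le(1+o(1))n,\qquad\|\Delta\|^2\ge(2-o(1))\rho n,\qquad Z_u'\Delta\le\big(\sqrt{1-\delta/\rho}+o(1)\big)\rho\sqrt{2n\Lambda}.
\]
On this event the right-hand side of (\ref{bad}) is at least $\big((1-2\eps)\sqrt{1-\delta}-o(1)\big)\rho\sqrt{2n\Lambda}$, because $a_u\ge a_-$. By (\ref{gap}), inequality (\ref{bad}) is then impossible, which proves the claim. Insert it in (\ref{key}), and let first $\eps$ and then $\delta$ tend to zero. $\blacksquare$

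\section{Appendix: Proofs for Section \ref{s3}\label{aB}}

\textbf{Proof of Proposition \ref{p:looks}:} Let $|M|=j$, and let $\Delta_M$ be either vector in (\ref{two}). Then $\|\Sigma_M^{1/2}\Delta_M\|^2/\sigma_M^2$ is independent of $\hat\sigma_M$. It is distributed as $Z'\Sigma_M^{1/2}(X[M]'X[M])^{-1}\Sigma_M^{1/2}Z$ with an independent $Z\sim N(0,I_j)$, and hence as $W_1/W_2$ by (\ref{wish}). A union bound shows that, with probability at least $1-\gamma$,
\begin{equation}\label{ball}
\|\Sigma_M^{1/2}(\hat\beta_M-\bs_M)\|\le r_{|M|}\hat\sigma_M\qquad\text{for all }M\in\mathcal M .
\end{equation}
Since $\sigma\le\sigma_M$, the same is true with $\beta_M^{(n)}$, and the rest of the proof is identical for that target.

Condition on a training sample satisfying (\ref{ball}), and write $x_0=\Sigma^{1/2}\xi$ with $\xi\sim N(0,I_p)$. Let $l_{k+1}\in\R^p$ be $\hat\beta_{\hM}-\bs_{\hM}$, padded with zeros. It is a function of $l_1'x_0,\dots,l_k'x_0$, so it can be treated as one more look. Let $f_1,\dots,f_{k+1}$ result from Gram--Schmidt orthonormalization of $\Sigma^{1/2}l_1,\dots,\Sigma^{1/2}l_{k+1}$, with $f_i=0$ if the $i$-th residual vanishes.

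By induction, $f_i$ is a function of $f_1'\xi,\dots,f_{i-1}'\xi$, and given these variables the projection of $\xi$ on the orthogonal complement of $f_1,\dots,f_{i-1}$ is standard normal on that space. Thus $f_i'\xi$ is conditionally either standard normal or zero. Consequently $Q=\sum_{i\le k+1}(f_i'\xi)^2$ is stochastically no larger than $\chi^2_{k+1}$. Since $\Sigma^{1/2}l_{k+1}$ lies in the span of the $f_i$,
\[
|\hat\theta_{\hM}-\theta_{\hM}|=|l_{k+1}'\Sigma^{1/2}\xi|\le r_{|\hM|}\hat\sigma_{\hM}\sqrt Q .
\]
This gives the conditional statement. Validity follows from $(1-\gamma)(1-\alpha+\gamma)\ge1-\alpha$. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{t:random}:} \emph{Upper bounds.} With $x=\Lambda+2m+\log(3/\gamma)$, (\ref{tail}) gives
\[
r_j\le\frac{\sqrt m+\sqrt{2x}}{\sqrt{n-m}-2\sqrt x}\qquad(j\le m),
\]
and Markov's inequality gives $c_k^2\le(k+1)/(\alpha-\gamma)$. This proves the upper bound in (a) for $k+1\le\Lambda$. Under Condition \ref{sparse}, and for $\gamma\to0$ with $\log(1/\gamma)=o(\Lambda)$, the bound on $r_j$ is $(1+o(1))\sqrt{2\Lambda/n}$ and $c_0\to\Phi^{-1}(1-\alpha/2)$. This proves the upper bound in (b).

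For $k+1>\Lambda$ we use $CI_B$, which is valid conditionally on $x_0$. By (\ref{wish}), $\|s_M\|^2$ is distributed as $W_1/W_2$. With $i=\lceil\Lambda\rceil$, the moment formulas for the chi-square distribution give $\E\|s_M\|^{2i}\le((m+2i)/(n-m-2i))^i$. Therefore
\[
\E\max_M\|s_M\|\le\Big(\sum_M\E\|s_M\|^{2i}\Big)^{1/(2i)}\le\Big(\frac{e(m+2i)}{n-m-2i}\Big)^{1/2}.
\]
This is of order $\sqrt{\Lambda/n}$, and $q_j$ is at most of order $\sqrt\Lambda$.

\emph{Lower bound in (a).} Take $\eps$, $h$, $b$, $\mathcal T$ and $\bar\varrho=3/4$ as in the proof of Theorem \ref{t:fixed}(a). If $k=0$, let $t=t_1\sim N(0,1)$, $\lambda=0$, $\hat J=\varnothing$, and put $k_0=0$. If $k\ge1$, put
\[
L=\min(k,\log_2b),\qquad h_0=\min(h,\lfloor k/L\rfloor),\qquad k_0=h_0L .
\]
By (\ref{hb}) we have $\min(k/2,\Lambda/768)\le k_0\le k$. Let $t$ consist of $t_1$, the vectors $\xi_1,\dots,\xi_{h_0}\in\R^L$, and the variables
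\[
t_{i,\varsigma}=t_1+\varsigma'\xi_i/\sqrt L+\eta_{i,\varsigma},\qquad1\le i\le h_0,\quad\varsigma\in\{-1,1\}^L .
\]
Here $t_1$, the components of the $\xi_i$, and the $\eta_{i,\varsigma}$ are independent standard normal. If $J$ contains one variable $t_{i,\varsigma_i}$ for each $i$, then
\[
\E(t_1\mid t[J])=\frac{\sum_it_{i,\varsigma_i}}{h_0+2},\qquad\Var(t_1\mid t[J])=\frac2{h_0+2}.
\]
We take $\lambda^2=(h_0+2)/2$, so that $V_J=2$. The selector looks at the $k_0$ components $\xi_{il}$ of $x_0$, and $\hat J$ is given by $\varsigma_i=-\operatorname{sign}(\xi_i)$. For every $k$ we thus have $\hM\in\mathcal S_k$ and $|\hM|\le2h+1\le m$. Also $\dim t\le1+2hb$, so that $N\ge p/2$ and (\ref{size}) holds as before.

Condition on $\tau$ and $(X,Y)$. In terms of the variables of the new observation,
\[
R=a_{\hat u}g_{\tau_{\hat u}}+\zeta_{\hat u}+\frac{2t_1-\sum_i\eta_{i,\varsigma_i}+L^{-1/2}\sum_{i,l}|\xi_{il}|}{\sqrt{2(h_0+2)}},
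\]
where the fraction is absent for $k=0$. The summands are independent. So $R$ has mean at least $\sqrt{k_0/(3\pi)}$, variance at most $3$, and a density bounded by $1$. Use Chebyshev's inequality for large $k_0$ and the density bound for the remaining $k_0$. This gives $\delta_0>0$, depending only on $\eps$, such that $\Pr(|R|\le\delta_0\sqrt{k_0+1})\le\eps$.

The variable $\omega$ is conditionally centered normal with variance at most $1$, so that $\Pr(|\omega|>1/\eps)\le\eps$. If $C$ is large, then $a_+\le\eps^2\delta_0/2$, and hence $\Pr(F^c)\le2\eps$. Lemma \ref{l:two}, (\ref{unif}) and (\ref{target}) now give
\[
\Pr\left(\frac{|CI|}{\hat\sigma_{\hM}}\ge\frac{a_-\delta_0\sqrt{k_0+1}}{16(1+\eps)}\right)\ge1-2\alpha-13\eps=\frac12-\alpha .
\]
Since $a_-$ is of order $\sqrt{\Lambda/n}$, the claim follows.

\emph{Lower bound in (b).} Fix $\delta\in(0,1)$ and let $a^2=2(1-\delta)\log(p/m)/n$ with $a>0$, so that $ma^2\to0$. Let the response $y$ be standard normal, and let the $j$-th regressor be $a\varsigma_jy+\eta_j$ with independent standard normal $\eta_j$. As a prior, take $\varsigma_1,\dots,\varsigma_p$ to be independent uniform signs. Writing $X_j$ for the $j$-th column of $X$, let $\hM\in\mathcal S_0$ pick the $m$ indices with the smallest $|X_j'Y|$. Then
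\[
\theta_{\hM}=\frac a{1+ma^2}\sum_{j\in\hM}\varsigma_jx_{0j}.
\]
Let $y_0$ be the response belonging to $x_0$. Given $(X,Y,x_0,y_0)$, the $\varsigma_j$ are independent with means $\tanh(aX_j'Y+ax_{0j}y_0)$. We show that these means are uniformly small on $\hM$.

Put $A=a\|Y\|$, so that $A^2=2(1-\delta+o_P(1))\log(p/m)$. Given $Y$, the variables $|aX_j'Y|$ are independent copies of $|A^2+AZ|$ with $Z\sim N(0,1)$. For $A\ge1$, each is at most $1/A$ with probability at least
\[
A^{-2}e^{-A^2/2}/\sqrt{2\pi}=(p/m)^{-1+\delta+o_P(1)}.
\]
The expected number of such indices, divided by $m$, tends to infinity in probability. By Chebyshev's inequality, $\max_{j\in\hM}|aX_j'Y|=o_P(1)$. Next, $x_0[\hM]$ is the sum of an $N(0,I_m)$ vector and a vector of norm $a\sqrt m|y_0|=o_P(1)$. Hence $\|x_0[\hM]\|^2/m\to1$ in probability and $\max_{j\in\hM}|x_{0j}|=o_P(\sqrt m)$. In particular, $\max_{j\in\hM}|ax_{0j}y_0|=o_P(1)$.

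Given $(X,Y,x_0,y_0)$, the target is thus a sum of independent terms that are uniformly $o_P(a\sqrt m)$, and its variance is $(1+o_P(1))ma^2$. By the Berry--Esseen theorem, its conditional law is within Kolmogorov distance $o_P(1)$ of a normal law with this variance. Furthermore, $\hat\sigma_{\hM}^2\le\|Y\|^2/(n-m)=1+o_P(1)$. For a valid interval put $Q=|CI|/(2a\sqrt m\,\hat\sigma_{\hM})$. Among intervals of given length, a normal law gives most mass to the one centered at its mean. Together with Jensen's inequality this yields
\[
1-\alpha\le\E(2\Phi(Q)-1)+o(1)\le2\Phi(\E Q)-1+o(1),
\]
where the $o(1)$ term does not depend on $CI$. Hence $\ell_0^*\ge(2\Phi^{-1}(1-\alpha/2)-o(1))a\sqrt m$. Since $a\sqrt m\sim\sqrt{2(1-\delta)\Lambda/n}$ and $\delta$ was arbitrary, the proof is complete. $\blacksquare$

\section{Appendix: Proofs for Section \ref{s4}\label{aC}}

\textbf{Proof of Proposition \ref{p:mom}:} Form $J=\lceil C_0\Lambda\rceil$ disjoint blocks of $\lfloor n/J\rfloor\ge n/(2J)$ observations, with empirical second moment matrices $\hat\Gamma_1,\dots,\hat\Gamma_J$. Let $\eps=4\sqrt{\kappa J/n}$, which is at most $1/8$ if $C$ is large. Let $\mathcal V_M$ be the set of vectors in $\R^{p+1}$ supported on $M\cup\{p+1\}$. Call block $i$ \emph{bad for $v$} if
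\[
(v'(\hat\Gamma_i-\Gamma)v)^2-\eps^2(v'\Gamma v)^2>0 .
\]
By Chebyshev's inequality, this has probability at most $1/8$.

We use two known results. By Warren's theorem (Corollary 2.1 in \cite{GJ}), $2J$ polynomials of degree at most $4$ in $m+1\le2J$ variables have at most $(64eJ/(m+1))^{m+1}$ sign patterns. By Theorem 2 in \cite{VC}, if a class of events induces at most $G$ subsets on any $2J$ points and $J\ge32$, then the probability that some relative frequency among $J$ i.i.d.\ observations deviates from its mean by more than $1/4$ is at most $4Ge^{-J/128}$. Hence, outside an event of probability at most
\[
4e^\Lambda(64eJ/(m+1))^{m+1}e^{-J/128},
\]
at most $3J/8$ blocks are bad for any $v\in\bigcup_M\mathcal V_M$. Since $m+1\le2\Lambda$, this probability is at most $\alpha/2$ if $C_0$ is large. We work outside this event. There the median $Q(v)$ of the numbers $v'\hat\Gamma_iv$ satisfies $|Q(v)-v'\Gamma v|\le\eps v'\Gamma v$.

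Enumerate the rational positive definite matrices of order $p+1$. Let $\tilde\Gamma_M$ be the first one with $|Q(v)-v'\tilde\Gamma_Mv|\le2\eps v'\tilde\Gamma_Mv$ on $\mathcal V_M$, and the identity if there is none. All matrices close enough to $\Gamma$ qualify. It follows that $|v'(\tilde\Gamma_M-\Gamma)v|\le\delta v'\Gamma v$ on $\mathcal V_M$, with $\delta=4\eps\le1/2$. Compute $\tilde\beta_M$, $\tilde\sigma_M^2$ and $\tilde\Sigma_M$ from $\tilde\Gamma_M$ as their population versions are computed from $\Gamma$. The last two assertions are then immediate.

For the first, let $v,w\in\mathcal V_M$ have the entries $(\tilde\beta_M-\bs_M,0)$ and $(-\bs_M,1)$. The normal equations give $v'\Gamma w=0$ and $v'\tilde\Gamma_M(w-v)=0$. Therefore
\[
(1-\delta)v'\Gamma v\le v'\tilde\Gamma_Mv=v'(\tilde\Gamma_M-\Gamma)w\le\delta(v'\Gamma v)^{1/2}\sigma_M ,
\]
so that $(v'\Gamma v)^{1/2}\le2\delta\sigma_M\le3\delta\tilde\sigma_M$. $\blacksquare$

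\medskip
\textbf{Proof of Remark \ref{r:one}:} Take the construction in the proof of Theorem \ref{t:random}(a) with $k=p$. Reduce $N$ by one and add a regressor $W$. Its sign is uniform and independent of everything else, and its modulus lies in $[1,2]$ and encodes the signs of all $\xi_{il}$. One look at $W$ determines $\hat J$. As $W$ is a randomized function of $t$, the lower bound is proved as before. Finally, $W$ is uncorrelated with any linear combination $G$ of the other variables. For $a\in\R$ we thus have
\[
\|G+aW\|_{L_4}\le3^{1/4}\|G\|_{L_2}+2\|aW\|_{L_2}\le(\sqrt3+4)^{1/2}\|G+aW\|_{L_2},
\]
and $(\sqrt3+4)^2<33$. $\blacksquare$

\end{document}
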